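# Robust concepts and random projection: Two short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract** Why can a learner work from a short random summary of its examples? Arriaga and Vempala (2006) answer with two theorems. The first says that a matrix of independent symmetric entries nearly preserves lengths. The second says that a robust half-space can be learned after projection to a dimension that does not depend on the number of attributes. We prove both from first principles, with the original constants or better. In the first, both tails come from one multinomial identity, with no Gaussian comparison and no integrals. In the second, we never project the target concept. A single union bound over the states of the perceptron shows both that it halts and that it generalizes. This replaces inner-product preservation, margin preservation and VC theory.

**Keywords** Random projection · Robust concepts · Perceptron · Sample compression

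## 1. Introduction

A learner whose examples have very many attributes might keep only a few random linear combinations of them. If the concept is *robust*, meaning that no example lies near its boundary, such a summary is enough for learning. How much mathematics does it take to see this?

Arriaga and Vempala (2006), henceforth AV, single out two main results. Their Theorem 1 bounds the probability that a random projection distorts a vector. Their Theorem 7, the result announced in their abstract, says that the projected examples suffice to learn a half-space of robustness $\ell$. We prove both in full.

The usual path from the first result to the second follows the normal vector $h$ of the target. Lengths are preserved to accuracy about $\ell$, hence so are inner products, and hence the image of $h$ separates the projected sample with a margin. The perceptron therefore halts. A separate theorem then shows that its output generalizes.

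We follow the perceptron instead. After $T$ updates, its weight vector is the image of a sum of $T$ signed examples. The sum has length at least $T\ell$, while the image has length $O(\sqrt T)$. So a long run exhibits a vector that the projection has shrunk badly. There are too few such sums for this to be likely. The same count shows that none of them is likely to fit the sample by accident.

Section 2 fixes the model. Section 3 proves the projection theorem, and Section 4 proves the learning theorem. No result from the literature is assumed beyond Markov's inequality and elementary calculus.

### 1.1. Related work

The projection theorem descends from Johnson and Lindenstrauss (1984). Achlioptas (2003) treated random signs and, like AV, compared their moments with Gaussian moments. Indyk and Naor (2007) and Matoušek (2008) treated sub-Gaussian entries. Li (2024) gave a unified analysis, with weaker constants, through a Hanson–Wright inequality. The simplest proof we know with the constants of AV is that of Garivier and Pilliat (2025), which linearizes the square with an auxiliary Gaussian, as in Hsu et al. (2012).

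The ingredients of Section 3 are classical. The calculation of even moments is that of Khintchine (1923), and summing moments to bound an exponential moment is standard. Centering a variable that is bounded on one side is the method of Bernstein and of Bennett (1962). Our contribution there is only to combine these so that they give the exact bounds with little calculation.

The path through margin preservation is taken by AV, Balcan et al. (2006) and Shi et al. (2012), among others. McVay et al. (2022) avoid projecting the given target, but need inner products preserved to within the squared margin. Bandeira et al. (2014) show that convex sets remain disjoint under Gaussian projection, using Gordon's escape theorem.

Section 4 borrows the two growth estimates for the perceptron from Novikoff (1962). Its generalization step is the compression argument of Littlestone and Warmuth (1986), which Graepel et al. (2000) applied to the perceptron. The closest work is Moran et al. (2018), who use the sparsity of the perceptron's iterates for convex separation, generalization and dimension reduction. Replacing a convex hull by short averages goes back to Maurey (see Pisier, 1981). The step we believe to be new is to apply the lower tail of the projection to the same sums that the compression argument counts, so that one count also proves termination.

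## 2. The model

We use the setting of AV. Examples are drawn independently from an unknown distribution $\mathcal D$ on the unit sphere in $\mathbb R^n$. They are labelled $\pm1$ by a half-space through the origin with unit normal $h$. If the half-space is *$\ell$-robust*, where $0<\ell\le1$, then the *signed example* $z=\mathit{label}(x)\,x$ satisfies
$$h\cdot z\ge \ell\quad\text{with probability }1.$$
The *error* of a hypothesis is the probability that it mislabels a fresh example. For $\epsilon,\delta\in(0,1]$, an algorithm *$(\epsilon,\delta)$-learns* if its output has error at most $\epsilon$ with probability at least $1-\delta$. Running times count arithmetic operations.

Given an $n\times k$ matrix $R$, the *projection* of $u\in\mathbb R^n$ is $u'=R^Tu/\sqrt k$.

## 3. The main tool: both tails from one identity

The following is Theorem 1 of AV, with a slightly stronger first part.

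**Theorem 1.** *Let the entries of $R$ be independent copies of a symmetric random variable $r$ with $\mathsf E(r^2)=1$. Fix $u\ne0$ and $\epsilon>0$.*

1. *If $B=\mathsf E(r^4)<\infty$ and $b=\max\{B-1,2\}$, then*
$$\mathsf P\big(\|u'\|^2\le(1-\epsilon)\|u\|^2\big)\le e^{-\frac{\epsilon^2k}{2(b+\epsilon)}}\le e^{-\frac{(\epsilon^2-\epsilon^3)k}{2(B+1)}}.$$

2. *If $L>0$ and $\mathsf E(r^{2p})\le\frac{(2p)!}{2^pp!}L^{2p}$ for all integers $p\ge1$, then*
$$\mathsf P\big(\|u'\|^2\ge(1+\epsilon)L^2\|u\|^2\big)\le\big((1+\epsilon)e^{-\epsilon}\big)^{k/2}\le e^{-(\epsilon^2-\epsilon^3)\frac k4}.$$

**Proof:** Scale so that $\|u\|=1$. Then $\|u'\|^2$ is the average of $k$ independent copies of $X^2$, where $X=\sum_ju_jr_j$ and the $r_j$ are independent copies of $r$. We use Markov's inequality in the following form: a sum of $k$ independent copies of $Y$ is nonnegative with probability at most $(\mathsf Ee^Y)^k$.

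Odd powers of $r$ have mean zero. So whenever $\mathsf E(r^{2p})$ is finite, the multinomial theorem gives
$$\frac{\mathsf E(X^{2p})}{(2p)!}=\sum_{p_1+\dots+p_n=p}\ \prod_{j=1}^n\frac{u_j^{2p_j}\,\mathsf E(r^{2p_j})}{(2p_j)!}.\tag{1}$$

*Part 1.* The cases $p=1,2$ of (1) read $\mathsf E(X^2)=1$ and
$$\mathsf E(X^4)=B\sum_ju_j^4+3\sum_{i\ne j}u_i^2u_j^2\le\max\{B,3\}.$$
Thus $W=1-X^2$ satisfies $W\le1$, $\mathsf E(W)=0$ and $\mathsf E(W^2)\le b$. Put $\alpha=\epsilon/(b+\epsilon)$, so that $e^\alpha\le1/(1-\alpha)=\epsilon/(\alpha b)$. Taylor's theorem gives $e^x\le1+x+e^\alpha x^2/2$ for $x\le\alpha$. Therefore
$$\mathsf E\,e^{\alpha W}\le1+\frac{e^\alpha\alpha^2b}{2}\le1+\frac{\alpha\epsilon}2\le e^{\alpha\epsilon/2}.$$
Taking $Y=\alpha(W-\epsilon)$ gives the first bound. The second follows from $(1-\epsilon)(b+\epsilon)\le b\le B+1$, where we used $B\ge1$.

*Part 2.* By hypothesis, the $j$th factor in (1) is at most $(L^2u_j^2/2)^{p_j}/p_j!$. By the multinomial theorem again, the whole sum is at most $(L^2/2)^p/p!$. Put $\beta=\epsilon/(1+\epsilon)$. Expanding the exponential, whose terms are nonnegative, and summing the binomial series, we get
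$$\mathsf E\,e^{\beta X^2/(2L^2)}\le\sum_{p\ge0}\binom{2p}{p}\Big(\frac\beta4\Big)^p=\frac1{\sqrt{1-\beta}}=\sqrt{1+\epsilon}.$$
Taking $Y=\beta X^2/(2L^2)-\epsilon/2$ gives the first bound. The second follows from $\ln(1+\epsilon)\le\epsilon-\epsilon^2/2+\epsilon^3/3$. □

**Corollary 1.** *Suppose the entries of $R$ are standard normal or uniform on $\{-1,1\}$, and fix $u\ne0$. Each of the events $\|u'\|^2\le(1-\epsilon)\|u\|^2$ and $\|u'\|^2\ge(1+\epsilon)\|u\|^2$ has probability at most $e^{-(\epsilon^2-\epsilon^3)k/4}$. Moreover,*
$$\mathsf P\big(\|u'\|^2\le\tfrac13\|u\|^2\big)\le e^{-k/12},\qquad \mathsf P\big(\|u'\|^2\ge\tfrac32\|u\|^2\big)\le e^{-k/32}.\tag{2}$$

**Proof:** Both distributions have $L=1$ and $b=2$, and $(1-\epsilon)(2+\epsilon)\le2$. For (2), take $\epsilon=2/3$ in Part 1 and $\epsilon=1/2$ in Part 2. □

Applied to a difference of two points, the corollary gives the "Neuronal RP" theorem of AV (their Theorem 2). For learning we need only the two fixed distortions in (2), however small $\ell$ may be.

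## 4. Learning half-spaces without projecting the target

The algorithm is that of AV, with a cap on the number of updates. Set
$$m=\lfloor k/\epsilon\rfloor,\qquad T=\lceil 9/(2\ell^2)\rceil .$$

**Half-space Algorithm:**

1. Draw $R$ as in Corollary 1.
2. Independently draw signed examples $z_1,\dots,z_m$, and project them.
3. Start from $w=0$. While some $i$ has $w\cdot z_i'\le0$ and fewer than $T$ updates have been made, choose any such $i$ and set $w\leftarrow w+z_i'$.
4. Output the hypothesis defined by $w$, which calls $x$ positive when $w\cdot x'\ge0$.

The running time is $O((n+T)mk)$.

**Theorem 2.** *If the target half-space is $\ell$-robust and $k\ge\frac{100}{\ell^2}\ln\frac{100}\epsilon$, then the output has error at most $\epsilon$ with probability at least $1-2e^{-k/100}$.*

**Proof:** For a multiset $I$ of at most $T$ indices from $\{1,\dots,m\}$, let $v_I=\sum_{i\in I}z_i$. By linearity, after $t$ updates we have $w=v_I'$ for some $I$ of size $t$. Call $I$ *bad* if either

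- (a) $|I|=T$ and $\|v_I'\|^2\le\frac13\|v_I\|^2$, or
- (b) $|I|<T$, the hypothesis defined by $v_I'$ has error greater than $\epsilon$, and $v_I'\cdot z_i'>0$ for all $i$.

Suppose that no $I$ is bad and that $\|z_i'\|^2\le3/2$ for all $i$. An update is made only when $w\cdot z_i'\le0$, so it raises $\|w\|^2$ by at most $3/2$. If $T$ updates were made, the corresponding $I$ would satisfy
$$\|v_I'\|^2\le\frac{3T}2\le\frac{(T\ell)^2}3\le\frac{(h\cdot v_I)^2}3\le\frac{\|v_I\|^2}3,$$
which is (a). So the algorithm stops sooner, with $w\cdot z_i'>0$ for all $i$. Since (b) fails, its error is at most $\epsilon$.

Next, each fixed $I$ is bad with probability at most $e^{-k/12}$. If $|I|=T$, condition on the sample and apply (2) to $v_I\ne0$. If $|I|<T$, condition instead on $R$ and on the examples indexed by $I$. This fixes the hypothesis and leaves at least $m-T+1$ independent examples. If the error exceeds $\epsilon$, the probability that all of them are classified correctly is at most
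$$(1-\epsilon)^{m-T+1}\le e^{-(k-T)}\le e^{-k/12},$$
because $m+1\ge k/\epsilon$ and $T\le5.5/\ell^2\le k/2$.

Finally, there are $N=\binom{m+T}T$ multisets. The inequality $Ns^T\le(1+s)^{m+T}$ at $s=\epsilon/100$ gives
$$\ln N\le T\ln\frac{100}\epsilon+\frac{\epsilon(m+T)}{100}\le0.055k+0.015k=0.07k.$$
Also $m\le\frac k{100}\cdot\frac{100}\epsilon\le e^{0.02k}$, since each factor is at most $e^{k/100}$. By (2) and the union bound, our supposition fails with probability at most
$$Ne^{-k/12}+me^{-k/32}\le2e^{-k/100}.\qquad\square$$

**Corollary 2** (Theorem 7 of AV)**.** *An $\ell$-robust half-space can be $(\epsilon,\delta)$-learned in time $n\cdot\mathrm{poly}(\frac1\ell,\frac1\epsilon,\log\frac1\delta)$ from $M$ examples projected to $\mathbb R^k$, where (rounding up)*
$$k=\frac{100}{\ell^2}\ln\frac{100}{\epsilon\ell\delta},\qquad M=\frac{8k}\epsilon\log\frac{48}\epsilon+\frac4\epsilon\log\frac4\delta.$$

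**Proof:** This $k$ satisfies the hypothesis of Theorem 2, and $2e^{-k/100}\le\delta$. Since $M\ge k/\epsilon$, we can run the algorithm on the first $\lfloor k/\epsilon\rfloor$ examples and ignore the rest. □

Theorem 2 gives more than the corollary asks. The dimension
$$k=\Big\lceil100\max\Big\{\frac1{\ell^2}\ln\frac{100}\epsilon,\ \ln\frac2\delta\Big\}\Big\rceil$$
already suffices, with at most $k/\epsilon$ examples. Compared with AV, the dimension has no $\log(1/\ell)$ term, and $\log(1/\delta)$ is no longer multiplied by $1/\ell^2$. The sample is smaller by a further factor of order $\log(1/\epsilon)$.

## 5. Discussion

### 5.1. What the proofs leave out

To obtain the upper tail of Theorem 1 by the method of Garivier and Pilliat, one converts the moment hypothesis into a bound on $\mathsf Ee^{tr}$ and transfers it to $X$. One then introduces an auxiliary Gaussian, exchanges expectations and evaluates two Gaussian integrals. Here the hypothesis goes directly into (1), and one series is summed.

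For the lower tail, they derive the fourth moment by a separate expansion. Like AV, they then expand a logarithm to second order and control the resulting cubic terms. Here the fourth moment is a case of (1), and centering first means that no cubic terms arise. Their result does not need symmetry, but it assumes 1-sub-Gaussian entries and so does not cover Part 1 for general $B$. Their proof is already short, and our saving over it is correspondingly modest.

The saving in the learning theorem is larger. The proof of AV uses length preservation to accuracy $\ell/2$, polarization, a margin bound for the projected target, the perceptron convergence theorem, Sauer's lemma and the VC generalization theorem. Sample compression was known to replace the last two. The proof above shows that, once the sums have been counted for compression, the first four can be replaced by (2) and one chain of inequalities.

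### 5.2. Open problems

Theorem 2 uses only three properties of the projection: it is linear, it is independent of the sample, and it satisfies (2). AV also treat intersections of half-spaces and balls, by projecting the target and preserving lengths to accuracy about $\ell$. We have not changed those arguments. Is there an equally short count for these classes that needs only constant distortion?

## References

Achlioptas, D. (2003). Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, *66*(4), 671–687.

Arriaga, R. I., & Vempala, S. (2006). An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, *63*, 161–182.

Balcan, M.-F., Blum, A., & Vempala, S. (2006). Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, *65*(1), 79–94.

Bandeira, A. S., Mixon, D. G., & Recht, B. (2014). Compressive classification and the rare eclipse problem. arXiv:1404.3203.

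Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, *57*, 33–45.

Garivier, A., & Pilliat, E. (2025). On sparsity and sub-Gaussianity in the Johnson–Lindenstrauss lemma. *Transactions on Machine Learning Research*. arXiv:2409.06275.

Graepel, T., Herbrich, R., & Williamson, R. C. (2000). From margin to sparsity. In *Advances in Neural Information Processing Systems 13* (pp. 210–216).

Hsu, D., Kakade, S. M., & Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, *17*. arXiv:1110.2842.

Indyk, P., & Naor, A. (2007). Nearest-neighbor-preserving embeddings. *ACM Transactions on Algorithms*, *3*(3).

Johnson, W. B., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, *26*, 189–206.

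Khintchine, A. (1923). Über dyadische Brüche. *Mathematische Zeitschrift*, *18*, 109–116.

Li, Y. (2024). Simple, unified analysis of Johnson–Lindenstrauss with applications. arXiv:2402.10232.

Littlestone, N., & Warmuth, M. K. (1986). Relating data compression and learnability. Manuscript.

Matoušek, J. (2008). On variants of the Johnson–Lindenstrauss lemma. *Random Structures & Algorithms*, *33*(2), 142–156.

McVay, P., Liu, T., & Narayanan, K. (2022). On linear separability under linear compression with applications to hard support vector machine. arXiv:2202.01118.

Moran, S., Nachum, I., Panasoff, I., & Yehudayoff, A. (2018). On the perceptron's compression. arXiv:1806.05403.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata* (pp. 615–622).

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

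Shi, Q., Shen, C., Hill, R., & van den Hengel, A. (2012). Is margin preserved after random projection? arXiv:1206.4651.
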